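# A Short Proof of Equilibrium Selection by Trial and Error Learning in Interdependent Power Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the working point theorem of Rose, Perlaza, Debbah and Le Martret for power allocation under signal to interference plus noise ratio (SINR) constraints. The hypotheses are theirs: the game is interdependent, it has a pure Nash equilibrium, and the reward $\beta$ for meeting the SINR target exceeds the number of links. With rare experiments, trial and error learning then spends almost all of its time at the equilibria that satisfy the most links and, among those, use the least power. We also prove the equilibrium selection theorem of Pradelski and Young on which this result rests, for every finite interdependent game with a pure equilibrium. Their analysis of resistance trees is replaced by a single induction over the level sets of a potential.

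## I. Introduction

We study $K$ radio links that share a finite set of sub-bands. Each transmitter chooses a sub-band and a power level, and learns only whether its receiver met an SINR target. Rose, Perlaza, Debbah and Le Martret [1] proposed trial and error (TE) learning for this setting. Their main result [1, Theorems 3 and 4] assumes an interdependent game with a pure Nash equilibrium (NE) and a reward $\beta>K$. It says that TE selects an NE with as many satisfied links as possible. If some NE satisfies every link at minimum total power, TE selects such an NE. The proofs are omitted in [1], and the dynamical part is quoted from [2], [3].

The nearest earlier proof is that of Pradelski and Young [3], which builds on Young [2]. It shows that, in an interdependent game with a pure NE, TE selects the equilibria of greatest total utility. That proof classifies the recurrence classes of the chain without experiments and studies the paths of least resistance between them. It then modifies rooted spanning trees in order to apply the tree criterion of [4]. Later work on TE includes the network study [5], the approximate chains of [6] and the extension to random utilities in [7]. Resistance trees are also used for the related learning rule in [8], [9].

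Our contribution is a proof that needs neither this classification, nor optimal paths, nor trees. We assign a potential to every state and check how it can fall within three stages. Balancing the probability flow across its level sets then bounds the stationary probability of every state. The only outside facts we use are the existence and uniqueness of the stationary law, and the ergodic theorem, for a finite Markov chain with one recurrent class.

Several ingredients are borrowed. The use of interdependence to spread discontent comes from [2]. The costs of entering and leaving a content state, and the role of rising benchmarks, come from [3]. Flow balance across a cut is classical [10]. Comparing entry and escape without trees is the idea behind [11] and [12]. What we believe to be new is the extension of the entry cost to a potential on all states, together with the induction in Lemma 2.

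Sections II and III set up the network and the game. Section IV gives the algorithm and states the selection theorem. Section V deduces the network results and then proves the selection theorem. Section VI examines interdependence, which is restrictive here: it excludes the zero power level listed in [1]. Section VII concludes. The estimates in [1, Sec. V-B] concern an approximate chain and are not treated here.

## II. System Model

Let $\mathcal K=\{1,\dots,K\}$ be the set of links and $\mathcal C$ a set of $C$ sub-bands. Let $\mathcal P\subset[0,P_{\max}]$ be any finite set of power levels with largest element $P_{\max}>0$. Link $k$ chooses $a_k=(p_k,b_k)\in\mathcal A_k=\mathcal P\times\mathcal C$. For a profile $a\in\mathcal A=\prod_k\mathcal A_k$,

$$
\mathrm{SINR}_k(a)=\frac{p_k\,g_{k,k}^{(b_k)}}{\sigma^2+\sum_{l\ne k:\,b_l=b_k}p_l\,g_{k,l}^{(b_k)}},
$$

with fixed gains $g_{k,l}^{(b)}\ge0$ and noise power $\sigma^2>0$. Link $k$ is *satisfied* if $\mathrm{SINR}_k(a)>\Gamma$, where $\Gamma>0$. Both $>$ and $\ge$ appear in [1]; the proofs work with either, used consistently.

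Write $s(a)$ for the number of satisfied links and $p(a)=\sum_kp_k$ for the total power. The design problem is

$$
\text{maximize } s(a)\text{ and, among the maximizers, minimize } p(a). \tag{1}
$$

Its solution set is denoted by $\mathcal A^\dagger$. When all links can be satisfied together, this is the set $\mathcal A^\dagger$ of [1, Theorem 4].

## III. Game Formulation

### A. Normal form

The power allocation game of [1] has utilities

$$
u_k(a)=\frac1{1+\beta}\left(1-\frac{p_k}{P_{\max}}+\beta\,\mathbf 1_{\{\mathrm{SINR}_k(a)>\Gamma\}}\right),\qquad\beta>0. \tag{2}
$$

They lie in $[0,1)$, since a link with zero power is never satisfied. The next two definitions apply to any finite game.

**Definition 1.** A game is *interdependent* if, for every profile $a$ and every nonempty proper subset $J\subset\mathcal K$, there are a player $i\notin J$ and actions $a'_J$ with $u_i(a'_J,a_{-J})\ne u_i(a)$.

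Interdependence is a standing assumption of [1, Sec. III-A].

**Definition 2.** A profile $a$ is a (pure) *NE* if $u_k(a'_k,a_{-k})\le u_k(a)$ for all $k$ and $a'_k$.

Let $\mathcal N$ be the set of NE. Let $\mathcal N^*$ be the set of maximizers, within $\mathcal N$, of the *welfare* $W(a)=\sum_ku_k(a)$.

### B. Satisfaction form

We take transmit power as the measure of effort in the following notion from [13].

**Definition 3.** A profile is an *efficient satisfaction equilibrium* (ESE) if every link is satisfied and no link can remain satisfied after a unilateral change to an action of lower power.

## IV. Algorithm Description

Fix $\epsilon\in(0,1)$. Each player is content, hopeful, watchful or discontent. A player that is not discontent stores a benchmark action $\bar a_k$ and a benchmark utility $\bar u_k$, which is one of the values of $u_k$. The benchmarks of a discontent player are never used, so we discard them.

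At each stage the players randomize independently and follow the rules below, where $u$ is the utility just received. Anything not mentioned stays unchanged.

- **Content.** With probability $1-\epsilon$ the player plays $\bar a_k$. It then becomes hopeful if $u>\bar u_k$ and watchful if $u<\bar u_k$. With probability $\epsilon$ it *experiments* with a uniformly chosen other action $a_k$ and stays content. If the experiment gives $u>\bar u_k$, it adopts $(a_k,u)$ as its benchmarks with probability $\epsilon^{G(u-\bar u_k)}$.

- **Hopeful or watchful.** The player plays $\bar a_k$, and becomes content if $u=\bar u_k$. If $u>\bar u_k$, a watchful player becomes hopeful, and a hopeful player becomes content and raises $\bar u_k$ to $u$. If $u<\bar u_k$, a hopeful player becomes watchful, and a watchful player becomes discontent.

- **Discontent.** The player plays a uniformly chosen action $a_k$. With probability $\epsilon^{F(u)}$ it becomes content with benchmarks $(a_k,u)$.

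These are the rules of [3], which [1] summarizes. In that summary a hopeful player adopts the first of its two improved utilities rather than the second. Our proof applies unchanged to this variant once that value is stored in the state.

The function $F$ is affine and strictly decreasing. At all utility values $u$ and positive utility differences $\Delta$ of the game,

$$
0<F(u)<\frac1{2K},\qquad 0<G(\Delta)<\frac12. \tag{3}
$$

For the utilities (2), the choices $F(u)=0.2(1-u)/K$ and $G(\Delta)=0.2(1-\Delta)$ of [1] satisfy these conditions.

### A. Algorithm properties

As in [1]–[3], convergence refers to the share of time. We say that TE *converges to* $\mathcal B\subseteq\mathcal A$ if, for every $\delta>0$, all sufficiently small $\epsilon$ and every initial state, the long-run frequency of play in $\mathcal B$ is almost surely at least $1-\delta$.

A lone player eventually holds its true utility as its benchmark, and from then on it only improves until it reaches a best action. Convergence to $\mathcal N^*$ is immediate in that case, so we assume $K\ge2$ from now on.

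**Theorem 1** (selection theorem of [3]). *Consider any finite interdependent game with $\mathcal N\neq\emptyset$, and let $F,G$ be as above. There are $\eta,c>0$ such that, for all sufficiently small $\epsilon$ and every initial state, almost surely:*

1. *the long-run frequency of play outside $\mathcal N^*$ is $O(\epsilon^\eta)$;*
2. *each profile in $\mathcal N^*$ has long-run frequency at least $c$.*

Thus TE converges to a set exactly when that set contains $\mathcal N^*$. This covers both results quoted as Theorems 1 and 2 in [1]. The proof is in Section V-B.

## V. Main Results

### A. Working point properties

**Theorem 2.** *Let the game (2) be interdependent, with $\mathcal N\ne\emptyset$ and $\beta>K$. Then TE converges to the set of NE that maximize $s$ over $\mathcal N$ and, subject to this, minimize $p$.*

*Proof.* Summing (2) gives

$$
(1+\beta)W(a)=K+\beta s(a)-p(a)/P_{\max},\qquad 0\le p(a)/P_{\max}\le K<\beta .
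$$

Hence a larger $s$ always gives a larger $W$. For equal $s$, a smaller $p$ gives a larger $W$. The set in the statement is therefore $\mathcal N^*$, and Theorem 1 applies. ∎

This contains [1, Theorem 3]. The next result relates the selected equilibria to the design problem.

**Theorem 3.** *Let the game (2) be interdependent, with $\mathcal N\cap\mathcal A^\dagger\ne\emptyset$ and $\beta>K$. Then TE converges to $\mathcal N\cap\mathcal A^\dagger$. If all links can be satisfied together, every profile in this set is an ESE.*

*Proof.* By the previous proof, $\mathcal A^\dagger$ is the set of maximizers of $W$ over $\mathcal A$. Since it meets $\mathcal N$, we have $\mathcal N^*=\mathcal N\cap\mathcal A^\dagger$. If all links can be satisfied together, they are all satisfied at each profile of this set. A link that could remain satisfied at lower power would increase its utility by doing so, which is impossible at an NE. ∎

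The case in which all links can be satisfied is [1, Theorem 4]. The other case gives the conclusion of the companion statement [1, Theorem 5], because every solution of (1) minimizes power for its own set of satisfied links. That statement is printed without the hypothesis that some optimal profile is an NE, and we do not claim it without this hypothesis.

**Corollary 1.** *If the game (2) is interdependent, $C\ge K$ and $\beta>K$, then TE converges to $\mathcal A^\dagger$.*

*Proof.* Definition 1 with $J=\mathcal K\setminus\{k\}$ shows that every action of link $k$ satisfies it against some actions of the others. That action therefore also satisfies $k$ when $k$ is alone on its sub-band. Place the links on distinct sub-bands at the lowest power level. Each link then has its largest possible utility, so this profile lies in $\mathcal N\cap\mathcal A^\dagger$. Apply Theorem 3. ∎

### B. Convergence analysis

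We now prove Theorem 1. The players' states form a finite Markov chain $(Z_n)$ with transition matrix $M$. We write $X\lesssim Y$ if $X\le c'Y$ for all small $\epsilon$, where $c'$ depends only on the game, $F$ and $G$.

Let $d$ be the state in which everyone is discontent. Define the *potential*

$$
V(z)=\sum_{k\text{ not discontent in }z}F(\bar u_k).
$$

It is zero at $d$ and positive elsewhere. Since $F$ is positive and strictly decreasing, the rules give two facts about a player that is not discontent.

- **(R1)** Its term in $V$ cannot rise at the next stage. The term falls strictly if the player changes a benchmark or becomes discontent.
- **(R2)** If, without experimenting, it receives the same utility $u\ne\bar u_k$ twice in a row, its term falls by the second of these stages.

By (R1), *$V$ can rise only from a state that has a discontent player*. Moreover,

$$
M(y,x)\le\epsilon^{V(x)-V(y)}\qquad\text{for all states }x,y. \tag{4}
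$$

To see this, let $f$ be the sum of the terms of $V(x)$ belonging to players that are discontent in $y$ but not in $x$. These players must all accept their new benchmarks, so $M(y,x)\le\epsilon^f$. By (R1), $V(x)-V(y)\le f$.

Call a state *aligned at $a$* if nobody is discontent and each player $k$ has benchmarks $(a_k,u_k(a))$. Put

$$
r(z)=\begin{cases}
0&\text{if $z$ is not aligned},\\
3/2&\text{if $z$ is aligned at a profile outside }\mathcal N,\\
2&\text{if $z$ is aligned at a profile in }\mathcal N.
\end{cases}
$$

**Lemma 1.** *From any state $z\ne d$, the potential falls below $V(z)$ within three stages with probability $\gtrsim\epsilon^{r(z)}$.*

*Proof.* We prescribe the play and stop as soon as $V$ falls. We require that no discontent player becomes content and that nobody experiments unless told to. At each stage these requirements hold with probability tending to one, since $F>0$. Under them no term of $V$ rises. By (R1), the benchmarks and the set $J\neq\mathcal K$ of discontent players stay fixed until we stop.

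*Suppose $z$ is not aligned.* There are a profile $a$ with $a_{-J}=\bar a_{-J}$ and a player $i\notin J$ such that $u_i(a)\ne\bar u_i$. If $J=\emptyset$, this is the meaning of not being aligned. Otherwise, interdependence gives an $i\notin J$ for which $u_i(\cdot,\bar a_{-J})$ takes two values, and one of them differs from $\bar u_i$. Let $a$ be played twice. This has probability $\gtrsim1$, and $V$ falls by (R2).

*Suppose $z$ is aligned at $a$.* After one stage without experiments, everyone is content.

If $a\notin\mathcal N$, let one player try a profitable deviation and adopt it. This has probability $\gtrsim\epsilon^{3/2}$ because $G<1/2$, and $V$ falls by (R1).

If $a\in\mathcal N$, interdependence gives an action $a_1'$ and a player $i\ne1$ with $u_i(a'_1,a_{-1})\ne\bar u_i$. Let player 1 try $a'_1$ twice. This has probability $\gtrsim\epsilon^2$, and $V$ falls by (R2). ∎

Since $V$ takes finitely many values, Lemma 1 shows that $d$ is reachable from every state when $\epsilon$ is small. The chain thus has one recurrent class and a unique stationary law $\pi$. In the next two proofs, $Z_0$ has law $\pi$.

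**Lemma 2.** *Every state $z$ satisfies $\pi(z)\lesssim\pi(d)\,\epsilon^{V(z)-r(z)}$.*

*Proof.* We use induction over the values of $V$, which are finite in number and do not depend on $\epsilon$. If $V(z)=0$, then $z=d$ and the claim is trivial.

Otherwise let $S=\{x:V(x)\ge V(z)\}$. At each stage, a stationary chain is as likely to leave $S$ as to enter it. Lemma 1 and a union bound over three stages give

$$
\pi(z)\,\epsilon^{r(z)}\lesssim 3\Pr(Z_0\in S,\ Z_1\notin S)=3\sum_{y\notin S,\ x\in S}\pi(y)M(y,x).
$$

In every nonzero term the potential rises from $y$ to $x$. Hence $y$ has a discontent player, and $r(y)=0$. Since $V(y)<V(z)$, the induction hypothesis and (4) yield

$$
\pi(y)M(y,x)\lesssim\pi(d)\,\epsilon^{V(y)}\,\epsilon^{V(x)-V(y)}\le\pi(d)\,\epsilon^{V(z)} .
$$

Summing the finitely many terms proves the claim. ∎

At an equilibrium the reverse bound also holds. It is an instance of the escape identity in [12, Proposition 2.1], but we prove it directly.

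**Lemma 3.** *If $z$ is aligned at an NE and everyone is content in $z$, then $\pi(z)\gtrsim\pi(d)\,\epsilon^{V(z)-2}$.*

*Proof.* Let $q$ be the probability that the chain, started at $z$, returns to $z$ within two stages. If nobody experiments at the first stage, it stays at $z$. If exactly one player experiments, that player gains nothing, so all benchmarks are kept and nobody becomes discontent. A second stage without experiments then restores $z$. Failure to return thus needs two experiments among at most $2K$ opportunities, so $1-q\le\binom{2K}2\epsilon^2$.

The event $Z_2=z$ includes three disjoint cases: $Z_1=d$; $Z_1=z$; and $Z_0=z$ with $Z_1\notin\{z,d\}$. Since $M(z,d)=0$, the last two have total probability $\pi(z)q$. Therefore

$$
(1-q)\,\pi(z)\ge\pi(d)M(d,z)=\pi(d)\,\epsilon^{V(z)}/|\mathcal A| .
$$

Combining the two inequalities proves the claim. ∎

*Proof of Theorem 1.* At a state aligned at $a$, the potential is $\sum_kF(u_k(a))$, a strictly decreasing affine function of $W(a)$. Among states aligned at equilibria, its minimum $V^*$ is thus attained exactly at those aligned at $\mathcal N^*$. By (3), $V^*<1/2$.

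Take any $a^*\in\mathcal N^*$, and let $z^*$ be the all-content state aligned at $a^*$. Lemmas 2 and 3 give, for every state $z$,

$$
\pi(z)\lesssim\pi(z^*)\,\epsilon^{\,V(z)-V^*+2-r(z)} . \tag{5}
$$

If $r(z)\le3/2$, the exponent is at least $1/2-V^*>0$. If $r(z)=2$, it equals $V(z)-V^*$, which is zero when $z$ is aligned at $\mathcal N^*$ and positive otherwise. Hence the states aligned at $\mathcal N^*$ have stationary mass $1-O(\epsilon^\eta)$ for some $\eta\in(0,1)$. Summing (5) over all $z$ also gives $\pi(z^*)\gtrsim1$.

In a state aligned at $a$, the profile $a$ is played with probability at least $1-K\epsilon$. Both assertions now follow from the ergodic theorem, applied to the chain of pairs (state, profile played). ∎

## VI. Examples

The following observations delimit the hypothesis inherited from [1]. They play no part in the proofs.

*Zero power.* A link with $p_k=0$ has utility $1/(1+\beta)$ whatever the others do. If $0\in\mathcal P$, Definition 1 therefore fails for $J=\mathcal K\setminus\{k\}$. The model in [1] lists $0$ as a power level and also assumes interdependence. Read literally, these assumptions are incompatible for $K\ge2$. This is why we allow an arbitrary finite set $\mathcal P$.

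*An interdependent network.* Let $C\ge3$, and let the lowest power level $P_{\min}$ be positive. With indices modulo $K$, set

$$
g_{k,k}^{(b)}=g=\frac{2\Gamma\sigma^2}{P_{\min}},\qquad g_{k,k-1}^{(b)}=\frac{gP_{\max}}{\Gamma P_{\min}},
$$

and let all other gains be zero. Link $k$ is satisfied exactly when $b_k\ne b_{k-1}$. Every nonempty proper set $J$ contains some $k-1$ with $k\notin J$, so the game is interdependent. A proper colouring of the ring at power $P_{\min}$ lies in $\mathcal N\cap\mathcal A^\dagger$. Thus the hypotheses of Theorems 2 and 3 can be met for every $K\ge2$.

*Interdependence cannot simply be dropped.* Let $K=C=2$, $\mathcal P=\{0,1\}$, $\sigma^2=\Gamma=1$ and $\beta>2$. On both sub-bands set $g_{1,1}=g_{2,1}=2$ and $g_{1,2}=0$. Set $g_{2,2}^{(1)}=2$ and $g_{2,2}^{(2)}=0$. With both links at power 1, placing link 1 on sub-band 2 and link 2 on sub-band 1 gives an NE that satisfies both at minimum power.

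Now start link 1 content on sub-band 1 at power 1, with its true utility as its benchmark. This utility is maximal and does not depend on link 2, so link 1 never changes state. Link 2 can then be satisfied only when link 1 experiments, which happens with frequency $\epsilon$. The conclusions of Theorems 2 and 3 both fail.

## VII. Conclusion

In a finite interdependent game with a pure NE, selection by TE follows from two estimates. Flow balance across the level sets of $V$ bounds every stationary probability from above, and a two-stage return argument gives the matching lower bound at equilibria. In the power allocation game with $\beta>K$, welfare ranks profiles first by satisfied links and then by power. Together these facts prove Theorems 3 and 4 of [1] without appeal to any earlier result on learning or stochastic stability.
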